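# Training through convex constraints at any step size

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can be made to satisfy convex constraints by projecting their outputs. The exact Jacobian of a projection can vanish on open sets, so the ProjNet architecture of Rashwan et al. is trained with a rank-one modification of the identity instead. With shared parameters, this surrogate need not give an ascent direction. We ask where it leads. For linear objectives and affine models that can represent the objective vector and satisfy a generic rank condition, we prove that it leads to the optimum of every training instance. This holds for every constant step size, every number of parameters, and almost every initial output. Linear programs are solved exactly after finitely many steps, and the result covers compact convex semialgebraic constraints with generic objectives. For concave objectives the surrogate can fail, but a one-sided version has bounded total optimality gap for interpolating models, up to the step-size threshold of unconstrained training. For non-concave objectives, both versions can circulate forever.

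## 1 Introduction

A network that learns to solve constrained optimisation problems must return feasible points. A direct way to ensure this is to compute an unconstrained vector $w$ and output its projection $y=P_C(w)$ onto the feasible set. Rashwan, Briggs, Budd and Kreusser [1] make this practical for large graphs in their ProjNet architecture, which computes $P_C$ by the Component-Averaged Dykstra (CAD) algorithm.

Training through the projection is harder. If $C$ is a polytope, then $P_C$ is constant on an open cone behind every vertex, and exact gradients stop there. Yang, Gu and Yuan [3] analyse training with a conservative Jacobian of $P_C$. Assuming bounded iterates and vanishing step sizes, they show that cluster points are critical, a conclusion that allows any vertex. Schneider and Kuhn [4] replace the projection by a radial map and obtain stationarity guarantees for network training.

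ProjNet keeps the projection and changes the backward pass. It uses the surrogate Jacobian $I-dd^T$, where $d$ is the unit vector along $w-y$. The same matrix was proposed by Veviurko, Böhmer and de Weerdt [2]. Its known guarantees concern one small step applied directly to $w$ [1, Proposition 1], [2, Theorem 3.12]. These do not survive parameter sharing: whenever the exact and surrogate gradients are linearly independent, some positive definite kernel makes the surrogate step decrease the objective. Rashwan et al. nevertheless report nearly optimal solutions of linear programs, and conjecture that the surrogate remains useful beyond polytopes.

Related mechanisms appear elsewhere. Cutkosky [5] uses a one-sided version of the surrogate to reduce constrained online learning to unconstrained learning. Zhao et al. [6] extend this to smooth losses. Their analysis bounds the surrogate by the full gradient, which need not be small at a constrained optimum. In normalised networks, updates are orthogonal to the weights, and the resulting growth in norm permits arbitrary step sizes [9, 10]. Those results concern true gradients of a scale-invariant loss.

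We ask what training with the surrogate converges to. Our starting point is that, for linear objectives, it satisfies analogues of the two estimates in Novikoff's perceptron proof [11]. With a count of sign changes, these force each output towards either the best or the worst feasible point. We then rule out the worst point.

### 1.1 Contributions

1. We prove global convergence of the unmodified surrogate for linear objectives, at every step size and for curved as well as polyhedral constraints.
2. We locate an exact threshold in the number of parameters. Below it, the distance from $w$ to the feasible set grows like $k^{1/3}$ after $k$ steps. Above it, the parameters converge.
3. We give counterexamples without the rank condition and for nonlinear objectives.
4. We prove an inequality that characterises the one-sided surrogate and gives it the step-size range of unconstrained training.

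### 1.2 Overview

Section 2 describes the setting. Section 3 treats linear objectives, Section 4 gives the counterexamples and the one-sided results, and Section 5 concludes. All proofs are in Appendix A.

## 2 Training with the surrogate gradient

### 2.1 Preliminaries

**Problem instances.** Instance $i\in\{1,\dots,N\}$ asks to maximise $f_i$ over a non-empty closed convex set $C_i\subset\mathbb R^{n_i}$. Let $n=\sum_i n_i$ and $C=\prod_i C_i$. Vectors without an instance index are concatenations over all instances. For $w\in\mathbb R^n$, put
$$y_i=P_{C_i}(w_i),\qquad r_i=\|w_i-y_i\|,\qquad d_i=(w_i-y_i)/r_i,$$
with $d_i=0$ when $r_i=0$.

**Surrogate gradient.** With $g_i=\nabla f_i(y_i)$, the backward pass returns
$$s_i(w)=g_i-\langle g_i,d_i\rangle d_i.$$
Using a single normal vector for the whole batch is the case $N=1$.

**Shared parameters.** We consider affine models $w=w^0+\Phi\theta$ with $\theta\in\mathbb R^p$. These describe training the last layer of a network, and also training all layers in the tangent kernel regime [14]. Starting from $\theta^0=0$, the iteration is
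$$\theta^{k+1}=\theta^k+\eta\,\Phi^Ts(w^k),\qquad\text{so that}\qquad w^{k+1}=F(w^k):=w^k+\eta Ks(w^k),\tag{2.1}$$
where $K=\Phi\Phi^T$. Projections are exact. We use neither clipping layers nor a distance penalty, as in the most accurate linear programming configuration of [1].

### 2.2 Assumptions for linear objectives

Let $f_i(y)=\langle c_i,y\rangle$ with $c_i\ne0$, and write $\hat c_i=c_i/\|c_i\|$. Let $h_i(v)=\max_{y\in C_i}\langle v,y\rangle$ be the support function.

**(R) Regularity.** Each $n_i\ge2$, each $C_i$ is compact with more than one point, and $h_i$ is $C^2$ near $c_i$ and near $-c_i$.

Instance $i$ then has a unique maximiser $y_i^+$ and a unique minimiser $y_i^-\neq y_i^+$, given by $y_i^\pm=\nabla h_i(\pm\hat c_i)$. For polytopes, the condition on $h_i$ says only that these points are unique. For compact semialgebraic sets it holds for almost every $c_i$, since a semialgebraic function is $C^2$ outside a closed null set. This includes second-order cone and semidefinite constraints.

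Let $Q_i=I-\hat c_i\hat c_i^T$ and $Q=\operatorname{diag}(Q_1,\dots,Q_N)$. The range $X$ of $Q$ has dimension $n-N$.

**(M) Model.** There is a $\theta^\star$ with $\Phi\theta^\star=c$, and $\operatorname{rank}(Q\Phi)=\min\{p-1,\,n-N\}$.

Since $Q\Phi\theta^\star=0$, this rank is the largest possible. Condition (M) holds whenever $K\succ0$. For every $p\ge1$, it also holds for $\Phi=[\,c\;\;\Psi\,]$ with almost every $\Psi$. In a graph network, the column $c$ is a skip connection from the objective coefficient of each node to its output.

## 3 Analysis for linear objectives

### 3.1 Convergence of surrogate training

**Theorem 1.** *Assume (R) and (M), and fix any $\eta>0$. For Lebesgue-almost every $w^0\in\mathbb R^n$, the iteration (2.1) satisfies $y_i^k\to y_i^+$ and $d_i^k\to\hat c_i$ for every $i$. If $C_i$ is a polytope, then $y_i^k=y_i^+$ for all large $k$. Moreover, for almost every $w^0$:*

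1. ***Narrow models.*** *If $p\le n-N$, then each $r_i^k$ eventually lies between two positive multiples of $k^{1/3}$.*
2. ***Wide models.*** *If $p>n-N$, then $\theta^k$ converges, and the limits $\rho_i=\lim_k r_i^k$ satisfy*
$$\operatorname{diag}\left(\frac{\nabla^2h_i(\hat c_i)+\rho_iI}{\|c_i\|}\right)_{i=1}^N\succeq\frac\eta2\,QKQ\quad\text{on }X.\tag{3.1}$$

*In the wide case, $\theta^k$ converges for every $w^0$, and each $y_i^k$ tends to $y_i^+$ or $y_i^-$.*

We prove Theorem 1 in Appendices A.1–A.4.

It is classical that projecting a large multiple of $c_i$ solves a linear program [15], so (M) guarantees that good parameters exist. The theorem shows that the surrogate finds them, which the two obvious alternatives need not do. The exact gradient never moves if every $w_i^0$ lies in the open cone behind a vertex. The identity Jacobian gives $w^k=w^0+k\eta Kc$, which optimises the objective $(Kc)_i$ in place of $c_i$.

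### 3.2 Consequences

**Cost of large steps.** For a polytope, $\nabla^2h_i(\hat c_i)=0$. Writing $\Phi_i$ for the rows of instance $i$, inequality (3.1) gives
$$\rho_i\ge\tfrac\eta2\,\|c_i\|\,\|Q_i\Phi_i\|^2 .$$
Training thus absorbs a large step size by moving $w$ away from the feasible set. Condition (3.1) plays the role of the stability bound $2/\eta$ on curvature [16]. This has a computational price, since CAD is observed to slow down with distance [1, Section 3.2].

**Dual solutions.** Let $C_i=\{y:Ay\le b\}$, and let $\lambda^k\ge0$ be multipliers of the projection, so that $A^T\lambda^k=w_i^k-y_i^k$. Put $\mu^k=\|c_i\|\lambda^k/r_i^k$. Then $A^T\mu^k\to c_i$, and complementarity gives $\langle b,\mu^k\rangle\to\langle c_i,y_i^+\rangle$. The forward pass therefore also supplies an asymptotically exact dual certificate.

**Wide networks.** The result passes to networks whose first steps are approximated by (2.1), even though $s$ is discontinuous.

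**Corollary 1.** *Assume (R) and (M), with all $C_i$ polytopes. For $\ell\in\mathbb N$, let $(w^{k,\ell})_k$ be a random sequence. Suppose that, as $\ell\to\infty$, the vector $w^{0,\ell}$ converges in law to a distribution with a density, and $w^{k+1,\ell}-F(w^{k,\ell})\to0$ in probability for each $k$. Then*
$$\lim_{k\to\infty}\ \liminf_{\ell\to\infty}\ \Pr\big(P_C(w^{k,\ell})=y^+\big)=1 .$$

## 4 Limits and extensions

### 4.1 Counterexamples

**Proposition 1.** *Each of the following occurs, for suitable data, on a non-empty open set of initial outputs.*

1. ***Deficient rank.*** *Condition (R) holds and $c\in\operatorname{range}\Phi$, but for every $\eta>0$ one output converges to the worst feasible point.*
2. ***Concave objective.*** *The objective is a strongly concave quadratic on a square and $\Phi=I$, but for every $\eta\in(0,2)$ the output converges to a suboptimal point.*
3. ***Non-concave objective.*** *The objective is quadratic, $C$ is compact and $K\succ0$, but the outputs of the flow $\dot w=Ks(w)$ stay a positive distance from all KKT points. Along these trajectories, $\langle g,d\rangle>0$.*

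### 4.2 The one-sided surrogate

The second failure arises because the surrogate deletes the normal component of $g$ even when it points into $C$. Cutkosky's rule [5] deletes it only when it points outwards. For a single instance, this rule is
$$s^+=g-\max\{0,\langle g,d\rangle\}\,d.$$
It satisfies $\langle s^+,u-w\rangle\ge\langle g,u-y\rangle$ for all $u\in C$ [5, Theorem 2]. We obtain an additional quadratic term by comparing with a point outside $C$.

**Proposition 2.** *Let $C$ be closed and convex. Let $f$ be concave with $L$-Lipschitz gradient on the whole space, and let $y^*$ maximise $f$ over $C$.*

1. ***Smoothness inequality.*** *For every $w$ and every $M\in[1/L,2/L]$,*
$$\langle s^+,\;y^*+M\nabla f(y^*)-w\rangle\ \ge\ (2-ML)\big(f(y^*)-f(y)\big)+\tfrac M2\|s^+\|^2.\tag{4.1}$$
2. ***Uniqueness.*** *No other function of $(w-y,\,g)$ satisfies (4.1) for all $C$, $f$ and $L$.*

The point $y^*+M\nabla f(y^*)$ is a zero of Robinson's normal map [7]. Methods built on that map, such as [8], take $M$ as an input. Here it appears only in the analysis.

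Now let step $k$ present an instance $(C_k,f_k)$ as in Proposition 2, with maximiser $y_k^*$, and a model $w^k=b_k+\Phi_k\theta^k$ with $\|\Phi_k\|^2\le\kappa$. All of these may depend on the past. The output is $y^k=P_{C_k}(w^k)$, and the update is $\theta^{k+1}=\theta^k+\eta\Phi_k^Ts^+(w^k)$.

**Theorem 2.** *Let $M\in[1/L,2/L)$ and $0<\eta<M/\kappa$. For all $\theta^0$, $\theta$ and $T$,*
$$(2-ML)\sum_{k<T}\big(f_k(y_k^*)-f_k(y^k)\big)\le\frac{\|\theta-\theta^0\|^2}{2\eta}+\sum_{k<T}\frac{\|b_k+\Phi_k\theta-y_k^*-M\nabla f_k(y_k^*)\|^2}{2(M-\eta\kappa)} .$$

We prove both results in Appendix A.7.

**Interpolating models.** For a finite training set with $K\succ0$, some $\theta$ makes the last sum vanish. The total optimality gap is then bounded independently of $T$, for every $\eta<2/(L\kappa)$, every initialisation and every order of the instances. The threshold cannot be raised, as $C=\mathbb R^n$, $f=-\frac L2\|y\|^2$ and $\Phi=I$ show.

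**Learned features.** Suppose that the objectives are linear, that $\Phi_k\theta^\star=c_k$, and that $b_k-y_k^*$ is bounded. Any $L>0$ is then admissible. Taking $M=1/L=T^{1/3}+\eta\kappa$ and $\theta=M\theta^\star$ gives an average gap of $O(T^{-1/3})$ for every $\eta$, with no rank condition. This covers any deep network with a linear last layer and a skip connection from $c$, provided its features stay bounded. The hidden layers may be trained by any rule.

### 4.3 Discussion

Theorem 1 establishes the conjectured benefit of the surrogate beyond polytopes when the objective is linear. It concerns full-batch training of affine models, and does not bound the time at which the optimal vertices are reached. For concave objectives, the one-sided rule is a correction that needs no further projection. The two rules agree in Proposition 1(3), so neither has a general convergence guarantee for non-concave objectives, even in continuous time.

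## 5 Conclusion

The surrogate gradient of ProjNet need not improve the objective at each step. For linear objectives it nevertheless finds the optimum of every training instance under (R) and (M), at any step size and from almost every initial output. Its one-sided version extends global guarantees to smooth concave objectives over arbitrary closed convex sets.

## A Proofs

### A.1 Basic estimates

In Appendices A.1–A.5 we assume (R) and (M). Replacing $\Phi$ by $\sqrt\eta\,\Phi$ and rescaling $\theta$, we may take $\eta=1$. Constants hidden in $\lesssim$ may depend on the data and on $w^0$, but not on iteration indices.

Let $U=\prod_i\{y_i^+,y_i^-\}$. Write $s^k=s(w^k)$, and let $u^k$ be a point of $U$ nearest to $y^k$.

**Lemma 1.** *For every $w$, we have $\|s\|\le\|c\|$ and*
$$\langle s,c\rangle=\|s\|^2,\qquad\langle s,w\rangle=\langle s,y\rangle,\tag{A.1}$$
$$\|(I-Q)s\|\lesssim\|s\|^2,\qquad\|Q(w-y)\|\lesssim(1+\|w\|)\|s\|,\qquad\operatorname{dist}(y,U)\lesssim\|s\|.\tag{A.2}$$
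*If $\|s_i\|$ is small enough, then $r_i>0$, the vector $d_i$ is within $O(\|s_i\|)$ of one of $\pm\hat c_i$, and $y_i=\nabla h_i(d_i)$.*

*Proof.* The vector $s_i$ is an orthogonal projection of $c_i$, and it is orthogonal to $w_i-y_i$. This gives $\|s\|\le\|c\|$ and both identities (A.1) in each block. The first bound in (A.2) follows from $\langle s_i,c_i\rangle=\|s_i\|^2$.

If $r_i>0$, then $\|Q_id_i\|=\|s_i\|/\|c_i\|$, both being the sine of the angle between $c_i$ and $d_i$. Since $r_i\lesssim1+\|w\|$, the second bound follows.

If $r_i=0$, then $s_i=c_i$. So a small $\|s_i\|$ forces $r_i>0$ and $\min_\pm\|d_i\mp\hat c_i\|\lesssim\|s_i\|$. The point $y_i$ maximises $\langle d_i,\cdot\rangle$ over $C_i$, and hence equals $\nabla h_i(d_i)$. As $\nabla h_i$ is Lipschitz near $\pm\hat c_i$, we get $\min_\pm\|y_i-y_i^\pm\|\lesssim\|s_i\|$. When $\|s_i\|$ is not small, this holds by compactness of $C_i$. ∎

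By (A.1),
$$\langle\theta^\star,\theta^T\rangle=S_T:=\sum_{k<T}\|s^k\|^2.\tag{A.3}$$

### A.2 Narrow models

Let $p\le n-N$. Then $\ker(Q\Phi)=\mathbb R\theta^\star$, and $\operatorname{range}(Q\Phi)$ is a proper subspace of $X$. Hence almost every $w^0$ satisfies
$$Q(w^0-u)\notin\operatorname{range}(Q\Phi)\qquad\text{for all }u\in U .$$
Fix such a $w^0$. Write $\theta^k=a_k\theta^\star+\xi^k$ with $\xi^k\perp\theta^\star$. Then $a_k=S_k/\|\theta^\star\|^2$ and $w^k=w^0+a_kc+\Phi\xi^k$.

For each $u\in U$, the linear map $(t,\xi)\mapsto tQ(w^0-u)+Q\Phi\xi$ is injective on $\mathbb R\times(\theta^\star)^\perp$. Together with (A.2), this gives
$$1+\|\xi^k\|\lesssim\|Q(w^k-u^k)\|\lesssim(1+\|\xi^k\|+a_k)\|s^k\|.\tag{A.4}$$
In particular, $\|s^k\|\gtrsim1/(1+a_k)$. By (A.3), the non-decreasing sequence $a_k$ tends to infinity.

Next, (A.1) gives
$$\|\xi^{k+1}\|^2-\|\xi^k\|^2\le2\langle s^k,y^k-w^0\rangle-2a_k\|s^k\|^2+\|K\|\|s^k\|^2 .$$
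Since $y^k$ and $s^k$ are bounded, $\|\xi^k\|$ can increase only at steps where $a_k\|s^k\|\lesssim1$. At such a step with $k$ large, $\|s^k\|$ is small, and (A.4) yields $\|\xi^k\|\lesssim1$. The increments of $\xi^k$ are bounded, so the whole sequence $\xi^k$ is bounded.

Thus $w_i^k=a_kc_i+O(1)$. It follows that $r_i^k\asymp a_k$, that $d_i^k=\hat c_i+O(1/a_k)$, and that $y_i^k\to y_i^+$. With the lower bound above, $\|s^k\|\asymp1/a_k$. Hence $a_{k+1}^3-a_k^3\asymp1$ for large $k$, and $a_k\asymp k^{1/3}$. ∎

### A.3 Wide models: convergence from every initial point

Let $p>n-N$. Then $Q\Phi$ maps onto $X$, so $G=QKQ$ is positive definite on $X$. Therefore $\|z\|\lesssim\|QKz\|+\|(I-Q)z\|$ for all $z\in\mathbb R^n$. Applying this to a sum of consecutive surrogate gradients and using (A.2) gives
$$\Big\|\sum_{a\le k<b}s^k\Big\|\lesssim\|Q(w^b-w^a)\|+\sum_{a\le k<b}\|s^k\|^2.\tag{A.5}$$

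For $\sigma\in\{+,-\}^N$ and $\rho\in[0,\infty)^N$, define $\bar w(\sigma,\rho)$ by $\bar w_i=y_i^{\sigma_i}+\sigma_i\rho_i\hat c_i$.

**Lemma 2.** *For every $w^0$, we have $s^k\to0$ and $\theta^k$ converges. For some $(\sigma,\rho)$, we have $w^k\to\bar w(\sigma,\rho)$ and $d_i^k\to\sigma_i\hat c_i$.*

*Proof.* Fix $T$ and put $\Theta=1+\max_{k\le T}\|\theta^k\|$. By (A.3), $S_T\lesssim\Theta$. For $t\le T$, Lemma 1 gives
$$\|\theta^t\|^2=\sum_{k<t}\Big(2\langle s^k,y^k-w^0\rangle+\|\Phi^Ts^k\|^2\Big)=2\sum_{k<t}\langle s^k,u^k-w^0\rangle+O(S_T).\tag{A.6}$$

**Counting sign changes.** Distinct points of $U$ are a fixed distance apart, and $\|y^{k+1}-y^k\|\le\|K\|\|s^k\|$. So (A.2) shows that $u^{k+1}\ne u^k$ implies $\|s^k\|^2+\|s^{k+1}\|^2\gtrsim1$. Hence $\{0,\dots,t-1\}$ splits into $O(1+S_T)=O(\Theta)$ intervals on which $u^k$ is constant.

**Cancellation within an interval.** We claim that each such interval $J$ satisfies
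$$\Big\|\sum_{k\in J}s^k\Big\|\lesssim\sqrt\Theta\,\Big(1+\sum_{k\in J}\|s^k\|^2\Big).\tag{A.7}$$
Call an index $k$ *quiet* if $\|s^k\|\le\Theta^{-1/2}$. Every other index satisfies $\|s^k\|\le\sqrt\Theta\,\|s^k\|^2$. This proves (A.7) if $J$ has no quiet index.

Otherwise, let $a\le b$ be the first and last quiet indices of $J$. The same estimate handles the indices outside $[a,b]$, and $\|s^b\|\le1$. By (A.2), both $\|Qw^a\|$ and $\|Qw^b\|$ are $O(\sqrt\Theta)$. So (A.5) bounds the sum over $a\le k<b$, and (A.7) follows.

**Boundedness.** On each interval, $u^k-w^0$ is a constant vector of bounded norm. Summing (A.7) over the intervals in (A.6) gives $\|\theta^t\|^2\lesssim\Theta^{3/2}$ for all $t\le T$. Thus $(\Theta-1)^2\lesssim\Theta^{3/2}$, and $\Theta$ is bounded independently of $T$.

**Convergence.** We now have $\sum_k\|s^k\|^2<\infty$. So $u^k$ eventually equals some $u=(y_i^{\sigma_i})_i$. By (A.2), $y^k\to u$ and $Qw^k\to Qu$. By (A.5), the series $\sum_ks^k$ is Cauchy, so $\theta^k$ and $w^k$ converge. Finally, Lemma 1 and $y_i^+\ne y_i^-$ give $d_i^k\to\sigma_i\hat c_i$, which identifies the limit. ∎

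### A.4 Wide models: avoiding unstable limits

We follow the usual plan for saddle avoidance [12, 13]: a local null-set statement, followed by preservation of null sets under preimages. Both parts need direct proofs. The field $s$ is discontinuous at limits with some $\rho_i=0$, and the step size is arbitrary.

Fix $\bar w=\bar w(\sigma,\rho)$. The matrix $R_i=\nabla^2h_i(\sigma_i\hat c_i)$ is positive semidefinite, and $R_ic_i=0$ by homogeneity. Define a symmetric operator on $X$ by
$$B=\operatorname{diag}\big(\sigma_i(R_i+\rho_iI)/\|c_i\|\big)_{i=1}^N .$$
Call $\bar w$ *unstable* if $B\not\succeq G/2$. Since $G\succ0$ on $X$ and $n_i\ge2$, any negative sign $\sigma_i$ makes $\bar w$ unstable.

**Lemma 3.** *If $\bar w$ is unstable, then for small $\varepsilon>0$ the points whose forward orbits stay in*
$$V_\varepsilon=\{w:\|w-\bar w\|<\varepsilon,\ \|s(w)\|<\varepsilon\}$$
*form a null set.*

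*Proof.* Take $w,\tilde w\in V_\varepsilon$, and let $\Delta$ denote the difference of any quantity between $\tilde w$ and $w$. All $o(\cdot)$ terms are uniform over such pairs as $\varepsilon\to0$. By Lemma 1 and continuity of $P_C$, we have $d_i=\sigma_i\hat c_i+o(1)$ and $r_i=\rho_i+o(1)$ on $V_\varepsilon$.

**Linearisation.** Since $\Delta d_i\perp d_i+\tilde d_i$, we have $\langle c_i,\Delta d_i\rangle=o(\|\Delta d_i\|)$. Hence
$$\Delta s_i=-\langle c_i,\tilde d_i\rangle\Delta d_i-\langle c_i,\Delta d_i\rangle d_i=-\sigma_i\|c_i\|\Delta d_i+o(\|\Delta d_i\|).$$
From $w_i=\nabla h_i(d_i)+r_id_i$ we obtain
$$\Delta w_i=(R_i+\rho_iI)\Delta d_i+(\Delta r_i)d_i+o(\|\Delta d_i\|).$$
Here $|\Delta r_i|\le\|\Delta w_i\|$ and $Q_id_i=o(1)$. Therefore
$$Q\Delta w=-BQ\Delta s+o(\|\Delta w\|+\|\Delta s\|),\qquad(I-Q)\Delta s=o(\|\Delta s\|).\tag{A.8}$$
We never invert $B$, so the case $\rho_i=0$ is included.

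**Coordinates.** With powers of $G$ taken on $X$, put
$$x=G^{-1/2}Q\Delta w,\qquad\zeta=\Delta w-KG^{-1}Q\Delta w,\qquad v=G^{1/2}Q\Delta s .$$
The map $\Delta w\mapsto(x,\zeta)$ is a linear bijection from $\mathbb R^n$ onto $X\times X^\perp$. Let $H=G^{-1/2}BG^{-1/2}$ and $m=\|x\|+\|\zeta\|+\|v\|$.

One step replaces $\Delta w$ by $\Delta w+K\Delta s$. Marking the new coordinates with primes, (A.8) gives
$$x=-Hv+o(m),\qquad x'=(I-H)v+o(m),\qquad\zeta'=\zeta+o(m).\tag{A.9}$$

**An expanding cone.** Split $X=X_1\oplus X_2$ according to the eigenvalues of $H$ that are less than $1/2$ and at least $1/2$, respectively. Instability means that $X_1\ne\{0\}$. Using subscripts for these two components, define
$$\Gamma=\|x_1\|^2-\|x_2\|^2-\|\zeta\|^2 .$$
Suppose that $\Gamma\ge0$. By (A.9),
$$\max\{\|x_2\|,\|\zeta\|\}\le\|x_1\|\le\|H\|\|v_1\|+o(m),\qquad\|v_2\|\le2\|x_2\|+o(m).$$
So $m\lesssim\|v_1\|$ for small $\varepsilon$. Using (A.9) again,
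$$\Gamma'-\Gamma=\langle v_1,(I-2H)v_1\rangle+\langle v_2,(2H-I)v_2\rangle+o(m^2)\ge\gamma m^2,$$
where $\gamma>0$ is independent of the pair.

If $w\ne\tilde w$, then $m>0$, so $\Gamma'>0$. Since $m^2\ge\Gamma$, the value of $\Gamma$ then grows geometrically for as long as both orbits stay in $V_\varepsilon$. As $V_\varepsilon$ is bounded, one of them must leave.

Consequently, any two distinct points whose orbits stay in $V_\varepsilon$ have $\Gamma<0$. Fix a direction with $\Gamma>0$. The Borel set in the lemma meets each line in that direction at most once, and is null by Fubini's theorem. ∎

**Lemma 4.** *For any matrix $K$, the preimage of a null set under $F$ is null.*

*Proof.* The open set $\Omega=\{w:w_i\notin\partial C_i\text{ for all }i\}$ has full measure, and $F$ is locally Lipschitz on it. For $\tau>0$, define
$$E_\tau(w)=P_C(w)+\tau\big(w-P_C(w)\big).$$
This map is Lipschitz, has inverse $E_{1/\tau}$, preserves $\Omega$, and satisfies $s\circ E_\tau=s$.

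Let $P_C$ be differentiable at $w\in\Omega$, which holds almost everywhere by Rademacher's theorem. Then $s$ and $E_\tau$ are differentiable at $w$. The derivative $DE_\tau(w)$ is invertible because $E_\tau$ is bi-Lipschitz. So $s$ is differentiable at $E_\tau(w)$, with
$$Ds(E_\tau w)=Ds(w)\big(\tau I+(1-\tau)DP_C(w)\big)^{-1}.$$
Hence $\det DF(E_\tau w)$ is a rational function of $\tau$. Block $i$ of $Ds(E_\tau w)$ vanishes if $w_i\in\operatorname{int}C_i$, and otherwise has norm at most $2\|c_i\|/(\tau r_i)$. The determinant therefore tends to $1$ as $\tau\to\infty$, and has finitely many zeros.

Let $W\subset\Omega$ be the Borel set where $DF$ exists and is singular. For almost every $w$, only finitely many $\tau$ satisfy $E_\tau(w)\in W$. By Fubini's theorem, $E_\tau^{-1}(W)$ is null for some $\tau$. Its Lipschitz image $W$ is then null.

For a null Borel set $Z$, the area formula [17, Section 3.3] gives
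$$\int_{\Omega\cap F^{-1}(Z)}|\det DF|=\int_Z\#\big(\Omega\cap F^{-1}(z)\big)\,dz=0 .$$
Since $\det DF\ne0$ almost everywhere, $F^{-1}(Z)$ is null. ∎

*Proof of Theorem 1.* The narrow case is Appendix A.2. In the wide case, cover the unstable points by countably many of the balls $\{\|w-\bar w\|<\varepsilon\}$ from Lemma 3. Let $Z$ be the union of the corresponding null sets.

By Lemma 2, every orbit converges and has $s^k\to0$. An orbit with an unstable limit therefore stays in one of the chosen sets $V_\varepsilon$ from some time on. Its initial point lies in $\bigcup_kF^{-k}(Z)$, which is null by Lemma 4. Every other orbit has a limit with $B\succeq G/2$. All its signs are then positive, and restoring $\eta$ gives (3.1).

In both cases, $d_i^k\to\hat c_i$. If $C_i$ is a polytope, then $h_i$ is linear near $\hat c_i$, so $y_i^k=\nabla h_i(d_i^k)=y_i^+$ for large $k$. ∎

### A.5 Proof of Corollary 1

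Let $w^0$ have the limiting law, and put $w^k=F^k(w^0)$. By Lemma 4, each $w^k$ almost surely lies in $\Omega$, where $F$ is continuous. The continuous mapping theorem and induction show that $w^{k,\ell}\to w^k$ in law for each $k$.

Let $O$ be the interior of $P_C^{-1}(y^+)$. By (R), $\hat c_i$ is interior to the normal cone of $C_i$ at $y_i^+$. So Theorem 1 shows that, almost surely, $w^k\in O$ for all large $k$. The portmanteau theorem gives $\liminf_\ell\Pr(w^{k,\ell}\in O)\ge\Pr(w^k\in O)$, and the right side tends to $1$. ∎

### A.6 Proof of Proposition 1

**1. Deficient rank.** Take two unit discs with $c_1=c_2=(0,1)$, and write $w_i=(a_i,b_i)$. Let the model have two parameters and move only $(b_1,b_2)$, with kernel $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Then $c\in\operatorname{range}\Phi$. Outside the discs, the second coordinate of $s_i$ is $q_i=a_i^2/(a_i^2+b_i^2)$.

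Consider the open set
$$a_1>12|a_2|,\qquad b_1>\max\{a_1,4\},\qquad b_1+4b_2<0 .$$
On it, both points lie outside their discs, and
$$q_1\ge\frac{a_1^2}{2b_1^2}\ge\frac{144a_2^2}{32b_2^2}\ge4q_2 .$$
One step changes $b_1$ by $\eta(2q_1-q_2)\ge\eta q_1$, and changes $b_1+4b_2$ by $\eta(7q_2-2q_1)\le0$. So the set is invariant. If $b_1$ stayed bounded, then $q_1$ would be bounded away from zero, a contradiction. Hence $b_1\to\infty$ and $b_2\to-\infty$, so $y_2\to(0,-1)$.

**2. Concave objective.** Take $C=[-1,1]^2$ and $f(y)=-\frac12\|y-(0,2)\|^2$. For $w=(a,b)$ with $|a|<1$ and $b<-1$, we have $y=(a,-1)$ and $s=(-a,0)$. Each step multiplies $a$ by $1-\eta$ and fixes $b$. The output tends to $(0,-1)$, whereas the optimum is $(0,1)$.

**3. Non-concave objective.** Take one instance in $\mathbb R^4=\mathbb C^2$, with
$$C=\{|y_1|\le1,\ |y_2|\le2\},\qquad f(y)=\operatorname{Re}(\mathrm i\,\bar y_1y_2)+\tfrac12|y_1|^2,\qquad K=\begin{pmatrix}5&3\\3&2\end{pmatrix}.$$
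The real gradient is $g=(y_1+\mathrm iy_2,\,-\mathrm iy_1)$. Write $w=e^{\mathrm i\psi}(\rho,z)$, where $\rho>1$, $z=a+\mathrm ib$ and $|z-1|<1/4$. Then
$$y=e^{\mathrm i\psi}(1,z),\qquad\langle g,d\rangle=1-b>0,\qquad s=\mathrm ie^{\mathrm i\psi}(a,-1).$$
The flow $\dot w=Ks$ becomes
$$\dot\rho=0,\qquad\dot\psi=(5a-3)/\rho,\qquad\dot a=b\dot\psi,\qquad\dot b=3a-2-a\dot\psi .$$
Differentiation shows that it conserves
$$\mathcal E_\rho(a,b)=\frac{a^2+b^2}2-\rho\int_1^a\frac{3t-2}{5t-3}\,dt .$$
For $\rho=2$, the point $(1,0)$ is critical with Hessian $\operatorname{diag}(1/2,1)$, so it is a strict local minimum. By continuity, every trajectory starting with $(\rho,z)$ close enough to $(2,1)$ stays in $|z-1|<1/4$.

On such a trajectory, $|y_2|<5/4$ and $|y_1|=1$. A KKT point with $|y_2|<2$ has $g_2=0$, and hence $y_1=0$. The output therefore stays a positive distance from all KKT points. ∎

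### A.7 The one-sided surrogate

*Proof of Proposition 2.* The vector $s^+$ is the projection of $g$ onto the cone $\{v:\langle v,w-y\rangle\le0\}$. Hence $\langle s^+,g\rangle=\|s^+\|^2$ and $\langle s^+,w-y\rangle\le0$.

**1. Smoothness inequality.** Since $\langle d,y^*-y\rangle\le0$, we have Cutkosky's inequality
$$\langle s^+,y^*-w\rangle\ge\langle s^+,y^*-y\rangle\ge\langle g,y^*-y\rangle .$$
By [18, Theorem 2.1.5], a concave function with $L$-Lipschitz gradient satisfies
$$f(z')\le f(z)+\langle\nabla f(z),z'-z\rangle-\tfrac1{2L}\|\nabla f(z')-\nabla f(z)\|^2 .$$
Put $\delta=f(y^*)-f(y)$ and $e=g-\nabla f(y^*)$. Applying this inequality to $y$ and $y^*$ in both orders, and using optimality of $y^*$, gives
$$\langle g,y^*-y\rangle\ge\delta+\frac{\|e\|^2}{2L},\qquad\delta\ge\frac{\|e\|^2}{2L}.$$
Also,
$$\langle s^+,\nabla f(y^*)\rangle=\|s^+\|^2-\langle s^+,e\rangle\ge\tfrac12\|s^+\|^2-\tfrac12\|e\|^2.$$
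Since $ML\ge1$, the left side of (4.1) is at least
$$\delta-(ML-1)\frac{\|e\|^2}{2L}+\frac M2\|s^+\|^2\ge(2-ML)\delta+\frac M2\|s^+\|^2 .$$

**2. Uniqueness.** Suppose that a rule satisfying (4.1) returns $t$ on the input $(\nu,g)$. Take
$$C=\{z:\langle z,\nu\rangle\le0\},\qquad w=\nu,\qquad f(z)=\langle g,z\rangle-\tfrac L2\|z\|^2.$$
Then $y=0$, $y^*=s^+/L$ and $y^*+\nabla f(y^*)/L=g/L$. With $M=1/L$, inequality (4.1) becomes
$$\langle t,g\rangle-L\langle t,\nu\rangle\ge\tfrac12\|s^+\|^2+\tfrac12\|t\|^2\qquad\text{for all }L>0 .$$
Letting $L\to\infty$ gives $t\in C$. Letting $L\to0$ gives $\|g-t\|^2\le\|g\|^2-\|s^+\|^2=\|g-s^+\|^2$. Since $s^+$ is the unique point of $C$ nearest to $g$, we conclude that $t=s^+$. ∎

*Proof of Theorem 2.* Put $\delta_k=f_k(y_k^*)-f_k(y^k)$ and $e_k=b_k+\Phi_k\theta-y_k^*-M\nabla f_k(y_k^*)$. Writing $s^+$ for the surrogate at step $k$, inequality (4.1) gives
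$$\begin{aligned}
\frac{\|\theta^k-\theta\|^2-\|\theta^{k+1}-\theta\|^2}{2\eta}
&=\langle s^+,\,b_k+\Phi_k\theta-w^k\rangle-\frac\eta2\|\Phi_k^Ts^+\|^2\\
&\ge(2-ML)\delta_k+\frac{M-\eta\kappa}2\|s^+\|^2+\langle s^+,e_k\rangle\\
&\ge(2-ML)\delta_k-\frac{\|e_k\|^2}{2(M-\eta\kappa)} .
\end{aligned}$$
Summing over $k<T$ proves the theorem. ∎
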